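# Random search directions are optimal under the restricted secant inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with random search directions minimizes an average of $N$ functions on $\mathbb R^d$ with one directional derivative of one function per iteration. It converges under a restricted secant inequality and a Lipschitz condition imposed only at the optimum. We determine how many directional derivatives this problem requires, among all adaptive randomized algorithms. For ill-conditioned problems in high dimension, we prove that the plain algorithm with suitable deterministic steps is optimal, including the leading constant, until the accuracy is fine enough for variance reduction to help. This holds even for a single function observed without noise. We then find the complexity up to universal constants, jointly in the dimension, the number of functions, the condition number, the variance and the accuracy. Finally, we extend the lower bounds, with at most a logarithmic loss, to algorithms that also observe exact function values.

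## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1N\sum_{k=1}^N f_k. \tag{$\mathcal P$}$$

To avoid computing a full gradient at each iteration, Gbaguidi (2025) considered the algorithm

$$X_{n+1}=X_n-\gamma_nV_{n+1}V_{n+1}^T\nabla f_{U_{n+1}}(X_n), \tag{SCORS}$$

where the index $U_{n+1}$ is uniform and the direction $V_{n+1}$ is isotropic. His mean squared error bound needs neither convexity nor Lipschitz gradients. It uses a restricted secant constant $\mu$, a Lipschitz constant $L$ at the solution $x^*$, and the variance $\sigma^2$ of the gradients at $x^*$. He compares four laws for the directions, and reports an experiment in which one of them beats stochastic gradient descent (SGD) per computed coordinate.

This raises the question of what can be achieved with directional derivatives under these assumptions. An algorithm could adapt its directions, revisit points and components, keep a memory, or add momentum. One might hope to avoid paying the dimension on top of the condition number.

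We answer this question. Let $\kappa=L/\mu$, let $R$ bound the initial distance and let $\varepsilon$ be the target distance. In the regime of Theorem 2, the optimal number of queries is

$$(1+o(1))\,d\left(\kappa^2\log\frac{R^2}{\varepsilon^2}+\frac{\sigma^2}{\mu^2\varepsilon^2}\right),$$

and SCORS attains it with independent uniform or spherical directions. Theorem 3 gives the complexity up to universal constants in a much larger range, including the range where variance reduction is necessary. Theorem 4 treats function values, and so covers finite differences.

The main difficulty is that the oracle is exact. A single real answer may carry unbounded information, and the lower bound must contain the *product* of $d$, $\kappa^2$ and $\log(R/\varepsilon)$. We first show that deterministic functions in the class can imitate a noisy oracle. We then bound the growth of the posterior Fisher information with Hardy's inequality. The sharp constant in that inequality gives exactly the rate of SCORS.

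**Organization of the paper.** Section 2 discusses earlier work. Section 3 defines the problem class and the oracles. Section 4 states the results and proves the rate of SCORS. The other proofs are in the appendices.

## 2 Related work

Upper bounds for random directions and coordinates appear in Nesterov and Spokoiny (2017), Leluc and Portier (2022), Chen et al. (2024) and Gbaguidi (2025). Gbaguidi and Hermant (2026) study acceleration under a different assumption, quasar-convexity. Our upper bounds use standard arguments. Our contribution is the matching lower bounds.

For the restricted secant inequality, see Zhang and Yin (2013). When $N=1$, Guille-Escuret et al. (2022) proved that gradient descent is exactly optimal on our class among deterministic first-order methods, provided the dimension exceeds the number of iterations. They used the fact that gradients can be prescribed freely at finitely many points. Their bound counts full gradients and gives no factor $d$. Our Lemma 5 is a randomized counterpart of their interpolation result. It uses the fine oscillations familiar from gradient Young measures (Kinderlehrer and Pedregal, 1991). Our use of Fisher information follows the van Trees method (Gill and Levit, 1995).

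Duchi et al. (2015) proved that a factor $d$ is necessary in zeroth-order convex optimization when each round brings fresh noise. For exact values of nonsmooth convex functions, bounds of product form were obtained recently, up to logarithms, by Kerger (2026) for deterministic algorithms and by Zhang et al. (2026) for randomized ones. The second part of Theorem 4 borrows the posterior energy method of Zhang et al., applied to a maximum of linear forms as in Nemirovski and Yudin (1983).

For smooth convex finite sums with gradient oracles, see Woodworth and Srebro (2016). Hannah et al. (2018) found a logarithmic gain for large $N$ in that setting, and a similar term appears in Theorem 3. To our knowledge, matching bounds for directional derivatives on the present class were not known, even for $N=1$.

## 3 Preliminaries

For vectors $g=(g_1,\dots,g_N)$, write $\bar g=N^{-1}\sum_kg_k$ and $\|g\|_N^2=N^{-1}\sum_k\|g_k\|^2$. We write $\log_+=\max(\log,0)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

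We call a problem *admissible* if the $f_k$ are continuously differentiable and there is a point $x^*$, with $\nabla f(x^*)=0$, such that the following hold.

**Assumption 1.** For every $x$, $\ \langle x-x^*,\nabla f(x)\rangle\ge\mu\|x-x^*\|^2$.

**Assumption 2.** For every $x$, $\ \frac1N\sum_k\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\le L^2\|x-x^*\|^2$.

**Assumption 3.** We have $\frac1N\sum_k\|\nabla f_k(x^*)\|^2\le\sigma^2$ and $\|x^*\|\le R$.

These are the hypotheses on the objective in Theorem 4 of Gbaguidi (2025), whose $L$ and $\theta^*$ are our $L^2$ and $\sigma^2$. Throughout, $\kappa=L/\mu\ge3$ and $0<\varepsilon<R$. We set

$$\nu=\frac{\sigma^2}{\mu^2\varepsilon^2},\qquad \ell=\log\Big(Nd\log\frac R\varepsilon\Big).$$

**Oracles.** A query is a triple $(k,x,v)$, and its answer is the exact number $\langle v,\nabla f_k(x)\rangle$. An algorithm knows the parameters. It chooses its queries and its output $\hat x$ as measurable functions of the previous answers and of a random seed.

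Let $\mathcal C$ be the least $n$ for which some algorithm making at most $n$ queries satisfies $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2$ on every admissible problem. Define $\mathcal C_0\le\mathcal C$ in the same way when each query also returns $f_k(x)$.

## 4 Main results

### 4.1 Non-asymptotic rate of SCORS

Let $\mathcal F_n$ denote the past at time $n$. Given $\mathcal F_n$, let $U_{n+1}$ be uniform and independent of $V_{n+1}$.

**Theorem 1.** *Suppose that $\mathbb E[V_{n+1}V_{n+1}^T\mid\mathcal F_n]=I_d$ and $\|V_{n+1}\|^2=d$. Run SCORS from $X_1=0$ with*

$$w_1=R^2,\qquad\gamma_n=\frac{\mu w_n}{d(\sigma+L\sqrt{w_n})^2},\qquad w_{n+1}=(1-\mu\gamma_n)w_n.$$

*Then $\mathbb E\|X_{n+1}-x^*\|^2\le\varepsilon^2$ whenever*

$$n\ge d\Big(\kappa^2\log\frac{R^2}{\varepsilon^2}+4\kappa\sqrt\nu+\nu\Big). \tag{1}$$

*Proof.* Let $u_n=\mathbb E\|X_n-x^*\|^2$. We have $\mathbb E[\|V_{n+1}V_{n+1}^Tg\|^2\mid\mathcal F_n]=d\|g\|^2$ for every fixed $g$. The assumptions and Minkowski's inequality therefore give

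$$u_{n+1}\le(1-2\mu\gamma_n)u_n+d\gamma_n^2(\sigma+L\sqrt{u_n})^2.$$

Since $2\mu\gamma_n\le1$, the right side increases with $u_n$. By induction, $u_n\le w_n$.

The function $\varphi(w)=d(\sigma+L\sqrt w)^2/(\mu w)^2$ is decreasing, and $w_n-w_{n+1}=1/\varphi(w_n)$. Hence $\int_{w_{n+1}}^{R^2}\varphi\ge n$. It remains to note that $\int_{\varepsilon^2}^{R^2}\varphi$ is at most the right side of (1). ∎

This covers uniform coordinate directions and spherical directions. The same proof works for Gaussian directions with $d$ replaced by $d+2$, and for SGD with $d$ replaced by $1$.

### 4.2 Optimality of the leading constant

**Theorem 2.** *Let $n_*=d\,(\kappa^2\log(R^2/\varepsilon^2)+\nu)$. Along any sequence of parameters such that*

$$\kappa\to\infty,\qquad R/\varepsilon\to\infty,\qquad\kappa^2\log n_*=o(d),\qquad\nu=o(N),$$

*we have $\mathcal C/n_*\to1$, and SCORS attains this complexity.*

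The proof is in Appendix B. The case $N=1$, $\sigma=0$ is included.

Thus no choice of directions, and no use of momentum or memory, improves the leading term. A component gradient can be assembled from $d$ queries, so the complexity with a gradient oracle is $(1+o(1))n_*/d$, attained by SGD. In this regime, a directional derivative is asymptotically worth exactly $1/d$ of a gradient in the worst case.

### 4.3 Complexity for any number of components

Define

$$\Psi=\min(\nu,N)+N\,\frac{\log_+\min(\nu/N,\;R^2/\varepsilon^2)}{\log(2+N/\kappa^2)}.$$

**Theorem 3.** *There is a universal constant $C$ such that, if $R\ge C\varepsilon$, $d\ge C\ell$ and $\kappa^2\le Nd/\ell$, then*

$$\mathcal C\asymp d\Big(\kappa^2\log\frac R\varepsilon+\Psi\Big).$$

*SCORS attains this bound when $\nu\le N$. Otherwise, SCORS with a periodically refreshed control variate attains it.*

The proof is in Appendix C.

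Some restriction on $\kappa$ is necessary. Indeed, if $\|x-x^*\|>\varepsilon/\kappa$, the cut defined by $\nabla f(x)$ retains the ball of radius $\varepsilon/\kappa^2$ around $x^*$. The centre of gravity method therefore visits a point with $\|\nabla f\|\le\mu\varepsilon$, hence within $\varepsilon$ of $x^*$, after $O(d\log(\kappa R/\varepsilon))$ full gradients. For $\kappa^2>Nd/\ell$, this and Theorem 3 give

$$c\,\frac{Nd^2}{\ell}\log\frac R\varepsilon\le\mathcal C\le CNd^2\log\frac{\kappa R}\varepsilon.$$

### 4.4 Algorithms that use function values

**Theorem 4.** *Under the hypotheses of Theorem 3:*

1. *If $\kappa^2\le N$, then $\mathcal C_0\asymp\mathcal C$.*
2. *If $\kappa^2\le d/\ell$, then $\displaystyle\mathcal C_0\ge c\,d\Big(\frac{\kappa^2}{\log\kappa}\log\frac R\varepsilon+\Psi\Big)$.*

The proof is in Appendix D. We do not know whether the factor $\log\kappa$ is necessary. We also leave $\mathcal C_0$ undetermined when $\kappa^2$ is much larger than both $N$ and $d/\ell$.

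All our hard problems are infinitely differentiable. Some have very large second derivatives, as the assumptions permit.

## A Imitating noise with a deterministic function

In all lower bounds we rescale so that $\mu=1$ and $L=\kappa$. We write $e=x-x^*$.

Let $(\Phi_k)$ be a smooth admissible problem. Let $s:\mathbb R^d\to[0,\infty)$ vanish at $x^*$. Assume that $\Omega=\{s>0\}$ is open and that $s$ is continuous on $\Omega$.

At the first visit to a point $x$, the *noisy oracle* draws independent standard Gaussian vectors $Z_1(x),\dots,Z_N(x)$. It answers all queries at $x$ as if the gradients were $\nabla\Phi_k(x)+s(x)Z_k(x)$. A visited point $x\in\Omega$ is *bad* unless both of the following hold:

$$\begin{aligned}s(x)|\langle\bar Z(x),e\rangle|&<\langle\nabla\bar\Phi(x),e\rangle-\|e\|^2,\\ \|\nabla\Phi(x)-\nabla\Phi(x^*)\|_N+s(x)\|Z(x)\|_N&<\kappa\|e\|.\end{aligned} \tag{2}$$

**Lemma 5.** *For every algorithm making finitely many derivative queries and every $t>0$,*

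$$\sup_{f\ \mathrm{admissible}}\mathbb P_f(\|\hat x-x^*\|>t)\ \ge\ \mathbb P_{\rm noisy}(\|\hat x-x^*\|>t\text{ and no point is bad}).$$

*Proof.* Fix a small $\eta>0$. Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $\eta$. We use three objects:

- For each cube $Q$, a smooth function $\psi_Q$ with values in $[0,1]$ and support in the interior of $Q$. It equals $1$ on the concentric cube of side $\eta(1-\eta)$, and its gradient is $O_d(\eta^{-2})$.
- A smooth $2$-periodic function $w$ with $|w|,|w'|\le1$, such that $|w'|=1$ outside a fraction $\eta$ of its period.
- An orthogonal $N\times N$ matrix $G$ whose first column has all entries equal to $N^{-1/2}$.

For each cube with closure in $\Omega$ and centre $y_Q$, draw independent vectors $\xi_1,\dots,\xi_N\sim\mathcal N(0,s(y_Q)^2I_d)$ and independent uniform phases $u_l\in[0,2]$. Set

$$\phi_l(x)=\eta^3\psi_Q(x)\,w(\eta^{-3}\langle\xi_l,x\rangle+u_l),\qquad p_k=\sum_lG_{kl}\phi_l.$$

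Add $(p_k)$ to $(\Phi_k)$ if the result satisfies Assumptions 1 and 2 throughout $Q$, and discard it otherwise. This defines a random smooth admissible problem, unchanged near $x^*$. On $Q$ we have

$$\nabla\phi_l(x)=t_l(x)\xi_l+O_d(\eta),\quad|t_l(x)|\le1,\quad\bar p=\phi_1/\sqrt N,\quad\|\nabla p\|_N=\|\nabla\phi\|_N. \tag{3}$$

Generate the noisy run independently of the grid. Suppose that it visits a point $x\in\Omega$ in a new cube. The arguments of $w$ at $x$ are uniform modulo $2$ and independent of $(\xi_l)$. If $\epsilon_l$ are the signs of $w'$ at these arguments, then $(\sum_lG_{kl}\epsilon_l\xi_l)_k$ has law $\mathcal N(0,s(y_Q)^2I_{Nd})$. Couple this vector maximally with $s(x)Z(x)$. Since $Z(x)$ is fresh, the variables attached to the cubes keep their required joint law.

Now condition on the noisy run and let $\eta\to0$. With probability tending to one:

- distinct visited points lie in distinct cubes, inside the regions where $\psi_Q=1$;
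- the cubes of the visited points of $\Omega$ have closure in $\Omega$;
- $|w'|=1$ at all the relevant arguments;
- all the couplings succeed, because $s(y_Q)\to s(x)$.

Then $\nabla p(x)=s(x)Z(x)$ at each visited $x\in\Omega$. By (3), throughout its cube we have $\|\nabla p\|_N\le s(x)\|Z(x)\|_N+o(1)$, and $\nabla\bar p$ is within $o(1)$ of the segment with endpoints $\pm s(x)\bar Z(x)$. If $x$ is not bad, the strict inequalities (2) show that the perturbation is kept for small $\eta$. The two runs then coincide. Dominated convergence completes the proof. ∎

When a pair $(k,x)$ is queried repeatedly, we orthonormalize its directions and ignore redundant queries. Each remaining query to the noisy oracle then carries a fresh standard Gaussian variable.

We also fix a smooth, radially nonincreasing function $\chi$. It equals $1$ for $\|x\|\le1/2$, vanishes for $\|x\|\ge1$, and satisfies $\|\nabla\chi\|\le3$. For all $z,\zeta$ and $r>0$,

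$$\big\|\nabla_x\big[\chi((x-z)/r)\langle\zeta,x-z\rangle\big]\big\|\le4\|\zeta\|. \tag{4}$$

## B Proof of Theorem 2

The upper bound follows from Theorem 1, since $4d\kappa\sqrt\nu\le2n_*/\sqrt{\log(R^2/\varepsilon^2)}$. The lower bound rests on the next lemma.

**Lemma 6.** *Let $d\ge3$ and $z\sim\mathcal N(0,\frac{R^2}{4d}I_d)$. Suppose that a query $(x,v)$ with $\|v\|=1$ returns a fresh sample of*

$$\mathcal N\big(m\langle v,x-z\rangle,\ s_0^2\|x-z\|^2\big).$$

*Put $A=m^2/s_0^2+42$. The probability that one of the first $n$ query points is within distance $r$ of $z$ is at most*

$$\frac{16d^2r^2}{(d-2)^2R^2}\exp\Big(\frac{nA}{(d-2)^2}\Big).$$

*Proof.* Fix the seed. Before each answer, stop the experiment with probability $\cos^2\alpha$, where

$$\alpha=\frac\pi2\min\big\{1,(\|x-z\|/r-1)_+\big\}.$$

Nothing is observed after a stop. A query within distance $r$ always causes a stop, and a query beyond distance $2r$ never does.

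Let $\lambda(y\mid z)$ be the likelihood of one observation, including the possibility of a stop. Its square root is locally Lipschitz in $z$. The trace of its Fisher information satisfies

$$4\int\|\nabla_z\sqrt\lambda\|^2dy=4\|\nabla_z\alpha\|^2+\sin^2\!\alpha\;\frac{m^2/s_0^2+2}{\|x-z\|^2}\le\frac A{\|x-z\|^2},$$

because $4\pi^2+2\le42$.

Let $p_t(z,T)$ be the joint density of $z$ and the first $t$ observations, and set

$$\mathcal I_t=4\iint\|\nabla_z\sqrt{p_t}\|^2\,dz\,dT.$$

Then $\mathcal I_0=4d^2/R^2$. Expand the gradient of $\sqrt{p_{t+1}}=\sqrt{p_t}\sqrt\lambda$. The cross term integrates to zero because $\int\lambda\,dy=1$. Thus, for the next query point $x_{t+1}$,

$$\mathcal I_{t+1}\le\mathcal I_t+A\,\mathbb E\|x_{t+1}-z\|^{-2}. \tag{5}$$

Hardy's inequality states that, for $g\in H^1(\mathbb R^d)$ and $x\in\mathbb R^d$,

$$\int\frac{g(z)^2}{\|x-z\|^2}\,dz\le\frac4{(d-2)^2}\int\|\nabla g\|^2.$$

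Apply it to $\sqrt{p_t(\cdot,T)}$ and integrate over $T$. Every point $x$ determined by the first $t$ observations then satisfies

$$\mathbb E\|x-z\|^{-2}\le\frac{\mathcal I_t}{(d-2)^2}. \tag{6}$$

By (5) and (6), $\mathcal I_n\le\mathcal I_0\exp(nA/(d-2)^2)$. Finally, apply (6) to the point at which the experiment stopped, taking $0$ if it did not stop. By Markov's inequality, the probability of a stop is at most $4r^2\mathcal I_n/(d-2)^2$. ∎

**The hard problem.** Fix $\delta\in(0,1/20)$. Set $m=1+\delta$, $K=\delta^{-1/2}$ and $r=200(K\varepsilon+\sigma/\kappa)/\delta$. Draw $z$ as in Lemma 6, and independently

$$\Delta\sim\mathcal N\Big(0,\frac{K^2\varepsilon^2}dI_d\Big),\qquad\beta_k\sim\mathcal N\Big(0,\frac{(1-\delta)\sigma^2}dI_d\Big).$$

With $\zeta_k=m\Delta+\beta_k$, define

$$\Phi_k(x)=\frac m2\|x-z\|^2-\chi\Big(\frac{x-z}r\Big)\langle\zeta_k,x-z\rangle,\qquad x^*=z+\bar\zeta/m.$$

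Since $d\to\infty$ and $\nu=o(N)$, with probability tending to one we have

$$\|\beta\|_N\le\sigma,\quad\|\bar\beta\|=o(\varepsilon),\quad\|\bar\zeta\|\le2K\varepsilon,\quad\|\zeta\|_N\le2K\varepsilon+\sigma,\quad\|x^*\|\le R.$$

On this event, $\|x^*-z\|\le\delta r/100$ and $\nabla\Phi_k(x^*)=\bar\beta-\beta_k$. So $\nabla\bar\Phi(x^*)=0$ and Assumption 3 holds.

Write $\nabla\Phi_k(x)-\nabla\Phi_k(x^*)=me+E_k$. If $\|x-z\|<r/2$, then $E_k=0$. Otherwise $\|e\|\ge r/3$, and (4) gives

$$\|\bar E\|\le5\|\bar\zeta\|\le\tfrac\delta4\|e\|,\qquad\|E\|_N\le5\|\zeta\|_N\le\tfrac{\delta\kappa}4\|e\|.$$

Hence the problem is admissible for large $\kappa$.

Let $s_0=(1-\delta)\kappa/\sqrt d$ and $s(x)=s_0\|x-z\|\mathbf 1_{\{\|x-z\|>r\}}$. Then $s(x)\le(1-3\delta/4)\kappa\|e\|/\sqrt d$. For large $\kappa$, the inequalities (2) hold as soon as

$$\|Z\|_N\le(1+\delta/4)\sqrt d\qquad\text{and}\qquad|\langle\bar Z,e\rangle|\le\frac{\delta\sqrt d}{2\kappa}\|e\|.$$

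A new point is therefore bad with probability at most $3\exp(-\delta^2d/(32\kappa^2))=o(1/n_*)$.

**The cost of solving it.** Consider an algorithm making $n_1+n_2$ queries to the noisy oracle, where

$$n_1=\Big\lfloor\frac{(d-2)^2}A\log_+\frac{\delta R^2}{20r^2}\Big\rfloor,\qquad n_2=\lfloor(1-10\delta)d\nu\rfloor.$$

Until a query falls within distance $r$ of $z$, the oracle is that of Lemma 6. So, with probability at least $1-\delta$, none of the first $n_1$ queries does. This event is determined by $z$, the seed and the oracle noise. Condition on these variables.

On this event, at most $n_2$ answers depend on $\zeta$, and each reveals one linear form of one $\zeta_k$. The posterior of $\Delta$ is Gaussian. Its covariance satisfies $\Sigma\preceq K^2\varepsilon^2I_d/d$ and

$$\operatorname{tr}\Sigma^{-1}\le\frac{\delta d^2}{\varepsilon^2}+\frac{n_2m^2d}{(1-\delta)\sigma^2}\le(1-5\delta)\frac{d^2}{\varepsilon^2}.$$

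The term containing $n_2$ is absent when $\sigma=0$. By Cauchy–Schwarz, $\operatorname{tr}\Sigma\ge(1+5\delta)\varepsilon^2$. Since $\|\Sigma\|=o(\varepsilon^2)$, Gaussian concentration gives $\|\hat x-z-\Delta\|^2\ge(1+4\delta)\varepsilon^2$ with conditional probability tending to one.

Now $x^*=z+\Delta+\bar\beta/m$ and $\|\bar\beta\|=o(\varepsilon)$. Applying Lemma 5 to each admissible realization, we find that the worst-case mean squared error is at least

$$(1-\delta-o(1))(1+3\delta)\varepsilon^2>\varepsilon^2.$$

Hence $\mathcal C>n_1+n_2$.

Since $\kappa^2=o(d)$, we have $(d-2)^2/A\ge(1-4\delta-o(1))d\kappa^2$. With $u=\sqrt\nu/\kappa$, the inequality $2\log(1+u)\le\delta u^2+1/\delta$ gives

$$\log\frac{\delta R^2}{20r^2}\ge\log\frac{R^2}{\varepsilon^2}-\frac{\delta\nu}{\kappa^2}-C_\delta.$$

Thus $n_1+n_2\ge(1-C\delta-o(1))n_*$. Letting $\delta\to0$ proves Theorem 2. ∎

## C Proof of Theorem 3

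### C.1 Upper bound

If $\nu\le N$, apply Theorem 1. Otherwise, use it to reach mean squared error $w_0=\min(R^2,\sigma^2/(\mu^2N))$. This costs at most $Cd(\kappa^2\log(R/\varepsilon)+N)$ queries.

We then use the control variate of Johnson and Zhang (2013). Given $y$ with $\mathbb E\|y-x^*\|^2\le w$, compute all the $\nabla f_k(y)$ with $Nd$ queries. Replace $f_k$ by

$$f_k-\langle\nabla f_k(y)-\nabla f(y),\cdot\rangle.$$

Assumptions 1 and 2 are unchanged, and the new variance at $x^*$ has expectation at most $L^2w$. The proof of Theorem 1 applies from $y$, with $R^2=w$ and $\sigma^2=L^2w$.

One such round divides $w$ by $2+N/\kappa^2$ at a cost of at most $Cd(N+\kappa^2)$. At most $1+\log(w_0/\varepsilon^2)/\log(2+N/\kappa^2)$ rounds are needed, which gives the upper bound.

### C.2 A nested construction

A problem with $M\le N$ components can be written with $N$ components. Repeat each component $\lfloor N/M\rfloor$ times, multiply it by $N/(M\lfloor N/M\rfloor)$, and pad with zeros. This multiplies $L^2$ and $\sigma^2$ by at most $2$. After dividing $\kappa$ and $\sigma$ by $\sqrt2$, we may therefore use any number $M\le N$ of components, with $\kappa\ge2$.

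Fix an integer $1\le M\le Nd$ and a radius $r_1\in[2\varepsilon,R/30]$. Set

$$m=\tfrac32,\qquad q=10^{-4}\min(1,\kappa/\sqrt M),\qquad r_j=r_1q^{j-1},\qquad\rho_j=10r_{j+1}.$$

Let $J$ be the largest index with $r_J\ge2\varepsilon$. For $0\le j<J$ and $k\le M$, draw independent vectors $\zeta_k^j\sim\mathcal N(0,m^2M\rho_j^2I_d/d)$. With the bar now denoting the average over $k\le M$, put

$$\Delta_j=\bar\zeta^j/m,\qquad z_0=0,\qquad z_{j+1}=z_j+\Delta_j,\qquad x^*=z_J.$$

Let $B_j$ be the closed ball with centre $z_j$ and radius $r_j$, and let $\chi_j(x)=\chi((x-z_j)/r_j)$. Define

$$\Phi_k(x)=\frac m2\|x\|^2-\sum_{j<J}\chi_j(x)\langle\zeta_k^j,x-z_j\rangle.$$

Let $\mathcal E$ be the event that $\|\Delta_j\|\le2\rho_j$ and $\|\zeta_k^j\|\le3\sqrt M\rho_j$ for all $j,k$. Since $d\ge C\ell$, we have $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$, $\|z_i-z_j\|\le3\rho_j$ for $i>j$. In particular, $B_i$ lies within distance $r_j/4$ of $z_j$. Moreover,

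$$\nabla\bar\Phi(x^*)=0,\qquad\|x^*\|\le30r_1,\qquad\|\nabla\Phi_k(x^*)\|\le70\sqrt M\,r_1. \tag{7}$$

Write again $\nabla\Phi_k(x)-\nabla\Phi_k(x^*)=me+E_k$. Let $j(x)$ be the first index $j\le J$ with $\|x-z_j\|\ge r_j/2$. If there is none, then $E_k=0$. Otherwise $\|e\|\ge r_{j(x)}/4$, and (4) gives

$$\|E_k\|\le5\sum_{i\ge j(x)}\|\zeta_k^i\|\le640q\sqrt M\|e\|,\qquad\|\bar E\|\le640q\|e\|.$$

Therefore, on $\mathcal E$,

$$\langle\nabla\bar\Phi(x),e\rangle\ge1.4\|e\|^2,\qquad\|\nabla\Phi_k(x)-\nabla\Phi_k(x^*)\|\le0.85\kappa\|e\|. \tag{8}$$

**Levels.** We divide a run into levels, starting at level $0$ and treating the output as a last query. When a query $x$ arrives at level $j$, increase $j$ as long as $j<J$ and $x\in B_{j+1}$. Then answer with all the $\chi_i$, $i>j$, replaced by zero. A point visited earlier keeps its earlier data.

On $\mathcal E$, this procedure gives the true answers. When level $j$ begins, the past and the current query are independent of $\zeta^j$.

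Call level $j$ *short* if one of its first $n_0$ query points lies in $B_{j+1}$. Suppose that each level is short with probability at most $1/10$. A run with fewer than $Jn_0/2$ queries can reach level $J$ only if more than $J/2$ levels are short. By Markov's inequality, this has probability at most $1/5$. On $\mathcal E$, a run that does not reach level $J$ has error greater than $2\varepsilon$. Consequently, if $\mathcal E$ holds and the problem is admissible with probability at least $9/10$, then

$$\text{the complexity is at least }Jn_0/2. \tag{9}$$

By Lemma 5, the same conclusion holds for a noisy oracle that visits a bad point with probability at most $1/10$.

To bound the probability that level $j$ is short, we condition on the seed and on the earlier levels, and let level $j$ continue indefinitely. Suppose that, during its first $n_0$ queries, the posterior of $\Delta_j$ is Gaussian with covariance

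$$\Sigma\succeq\frac{\rho_j^2}d(I_d-T),\qquad T\succeq0,\qquad\operatorname{tr}T\le d/8. \tag{10}$$

Then at least $d/2$ eigenvalues of $\Sigma$ are at least $3\rho_j^2/(4d)$. Each query lies in $B_{j+1}$ with probability at most $\mathbb P(\chi^2_{\lceil d/2\rceil}\le d/75)\le\exp(-d/2)$. We always take $n_0\le(Nd)^2$, so (10) and $d\ge C\ell$ imply (9).

### C.3 The term $d\Psi$

Take $M=\min(N,\lfloor\nu/140^2\rfloor)$. We always have $\Psi\le C\nu$. If $M=0$, this term is therefore dominated by the one treated in Section C.4.

Otherwise, take $r_1=\min(R/30,\sigma/(70\sqrt M))$ and $f_k=\Phi_k$. This problem is admissible on $\mathcal E$ by (7) and (8).

At level $j$, a query reveals at most two linear forms of one $\zeta_k^j$, even when it returns the function value. Let $P_k$ be the orthogonal projection onto the span of the forms observed for component $k$. The posterior covariance of $\Delta_j$ is

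$$\frac{\rho_j^2}d\Big(I_d-\frac1M\sum_kP_k\Big).$$

So (10) holds with $n_0=\lfloor Md/16\rfloor$, and $\mathcal C_0\ge cJMd$.

If $M<N$, then $\Psi\le CM$. If $M=N$, then $\Psi\le CNJ$, because $\log(1/q)\le C\log(2+N/\kappa^2)$. In both cases,

$$\mathcal C\ge\mathcal C_0\ge c\,d\,\Psi. \tag{11}$$

### C.4 The term $d\kappa^2\log(R/\varepsilon)$

Decreasing $\kappa$ by a constant factor if necessary, assume $4\le\kappa^2\le Nd/(10\ell)$. Take $M=1$ and $r_1=R/30$, so that $J\asymp\log(R/\varepsilon)$. Let all $N$ components equal $\Phi_1$. Their gradients vanish at $x^*$. Use the noisy oracle with

$$s(x)=\frac\kappa{200\sqrt d}\sum_{i=1}^Jr_i\big(1-\chi_i(x)\big).$$

On $\mathcal E$, the terms with $i<j(x)$ vanish, so $s(x)\le\kappa\|e\|/(25\sqrt d)$. By (8), the inequalities (2) hold if $\|Z\|_N\le2\sqrt d$ and $|\langle\bar Z,e\rangle|\le\sqrt d\|e\|/\kappa$. Since $\bar Z\sim\mathcal N(0,I_d/N)$, a new point is bad with probability at most

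$$3\exp(-Nd/(2\kappa^2))\le3\exp(-5\ell).$$

At level $j$, a new unit direction reveals $m\langle a,\Delta_j\rangle$ plus independent Gaussian noise. The vector $a$ is known and has norm at most $4$. The standard deviation of the noise is known and is at least $\kappa\rho_j/(2000\sqrt d)$.

Each query thus adds at most $Cd/(\kappa^2\rho_j^2)$ to the trace of the posterior precision. Since $(I_d+T)^{-1}\succeq I_d-T$, condition (10) holds with $n_0=\lfloor cd\kappa^2\rfloor$.

Finally $Jn_0\le\exp(2\ell)$, so a bad point occurs with probability at most $1/10$. Then (9) gives $\mathcal C\ge cd\kappa^2\log(R/\varepsilon)$. Together with (11), this proves Theorem 3. ∎

## D Proof of Theorem 4

The bound (11) already allows function values. It remains to treat the other term.

We use Section C.2 with $r_1=R/30$ and $M\le\lceil c_1\kappa^2\rceil$, where $c_1$ is a small universal constant. Then $q=10^{-4}$ and $J\asymp\log(R/\varepsilon)$. Put

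$$h_k^j(x)=\langle\bar\zeta^j-\zeta_k^j,x-z_j\rangle,\qquad\mathcal S_j=\{x\in B_j:\|x-z_{j+1}\|\ge r_{j+1}/2\}.$$

On $\mathcal E$, each point lies in at most two of the shells $\mathcal S_j$, and $\|e\|\ge\rho_j/40$ on $\mathcal S_j$.

### D.1 The case $\kappa^2\le N$

Take $M=\min(N,\lceil c_1\kappa^2\rceil)$ components,

$$f_k=\bar\Phi+\sum_{j<J}(\chi_j-\chi_{j+1})h_k^j.$$

The added terms average to zero over $k$, and they vanish if $M=1$. The gradient of the $j$th term is supported in $\mathcal S_j$ and has norm at most $C\sqrt M\rho_j$. By (8), the problem is admissible on $\mathcal E$ when $c_1$ is small, with zero variance at $x^*$.

At level $j$, the only unknown term is $-\chi_j\langle\zeta_k^j,x-z_j\rangle$. The argument of Section C.3 gives

$$\mathcal C_0\ge c\,d\min(N,\kappa^2)\log(R/\varepsilon).$$

This proves part 1. It also proves part 2 when $c_1\kappa^2\le1$.

### D.2 A bound for maxima of Gaussian forms

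The next lemma is a version of the energy bound of Zhang et al. (2026). We include a proof because we also need derivative queries.

**Lemma 7.** *Let $A_1,\dots,A_M$ be independent standard Gaussian vectors. In each round, linear forms $Y_k$ of $A_k$ are chosen adaptively, each having a density given the past. The maximizing index $I$ and the value $Y_I$ are revealed. One further linear form of one $A_k$ is then revealed. Either step may be omitted. If $S_n$ is the posterior mean of $\sum_kA_k$ after $n$ rounds, then*

$$\mathbb E\|S_n\|^2\le Cn\log(2M).$$

*Proof.* Given the past, the $A_k$ are independent. Each has a Gaussian law restricted to a convex subset of an affine subspace. By the Brascamp–Lieb inequality, this law and all its exponential tilts have covariance at most the identity. Hence, for every unit vector $u$, the variable $w=\langle u,A_k-\mathbb EA_k\rangle$ satisfies

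$$\mathbb E\exp(tw)\le\exp(t^2/2). \tag{12}$$

By Jensen's inequality, conditioning on an event of probability $p$ moves the mean of $A_k$ by at most $\sqrt{2\log(1/p)}$.

*Conditioning on a linear form.* Let $Y$ be a linear form of $A_k$ with density $p$. By Prékopa's theorem that marginals of log-concave functions are log-concave, $p_t(y)=p(y)\mathbb P(w>t\mid Y=y)$ is log-concave in $(t,y)$. So, for $t\ge0$,

$$p_t\Big(\frac{y+y'}2\Big)\ge\sqrt{p_{2t+2}(y)\,p_{-2}(y')}\ge\sqrt{\frac{p_{2t+2}(y)}{\|p\|_\infty}}\;p_{-2}(y').$$

Integrate in $y'$, and use $\mathbb P(w>t)\le\exp(-t^2/2)$ and $\mathbb P(w>-2)\ge3/4$. With $\Lambda(y)=\|p\|_\infty/p(y)$, we obtain

$$\mathbb P(w>2t+2\mid Y=y)\le8\Lambda(y)\exp(-t^2).$$

This bound is uniform in $u$. Therefore

$$H(y):=\|\mathbb E[A_k\mid Y=y]-\mathbb EA_k\|\le4+2\sqrt{\log(8\Lambda(y))}.$$

Integrating $\sqrt{p(y)p(y')}\le p((y+y')/2)$ in $y$ and taking the supremum over $y'$ gives $\mathbb E\sqrt{\Lambda(Y)}\le2$. Thus $\mathbb E\exp(H(Y)^2/16)\le C$.

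Taking the maximum over $k$, the mean of the maximizing vector moves by at most $C\sqrt{\log(2M)}$ in $\mathbb L^2$. The further linear form moves a mean by at most $C$ in $\mathbb L^2$.

*The other vectors.* For $k\ne I$, we condition on $\{Y_k<y\}$, where $y=Y_I$. Write the probability of this event as $\exp(-t_k)$.

If $t_k\ge1$, the mean of $A_k$ moves by at most $\sqrt{2t_k}$. If $t_k<1$, applying the Jensen bound to the complementary event shows that it moves by at most $Ct_k\sqrt{\log(2/t_k)}$. In both cases it moves by at most

$$C(t_k+1/M)\sqrt{\log(2M)}.$$

The sum $\sum_{k=1}^Mt_k$ is minus the logarithm of the distribution function of $\max_kY_k$, evaluated at that maximum. It is therefore a standard exponential variable.

Each increment of the martingale $(S_n)$ consequently has second moment at most $C\log(2M)$. The increments are orthogonal, which proves the lemma. ∎

### D.3 The case $\kappa^2\le d/\ell$

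Take $M=\lceil c_1\kappa^2\rceil\ge2$, and fix an algorithm making $n$ queries. Let the $W_k^j$ be independent polynomials of degree at most $2n$, whose coefficients are independent centred Gaussians with very small variance. Let all $N$ components equal

$$f=\bar\Phi+\sum_{j<J}\big[\chi_j(h^j-D_j)-\chi_{j+1}h^j\big],$$

where $h^j=\max_k(h_k^j+W_k^j)$ and $D_j=6\sqrt M\rho_jr_j$.

**Smoothing.** If $x_1,\dots,x_t$ are the points visited so far, the polynomial $\prod_i\|x-x_i\|^2$ vanishes with its gradient at these points and is nonzero elsewhere. Hence the values of the $W_k^j$ at a new point are nondegenerate given their earlier values and gradients. Almost surely, no maximum has a tie at a query point.

Now replace the maximum on $\mathbb R^M$ by its convolution with a smooth symmetric probability kernel supported in $[-\eta,\eta]^M$. This changes nothing when the two largest arguments differ by more than $2\eta$. As $\eta\to0$, the run is therefore unchanged with probability tending to one.

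**Admissibility.** First set $W=0$ and $\eta=0$, and work on $\mathcal E$. The gradient of the $j$th added term is

$$(\chi_j-\chi_{j+1})\nabla h^j+(h^j-D_j)\nabla\chi_j-h^j\nabla\chi_{j+1}. \tag{13}$$

It is supported in $\mathcal S_j$ and has norm at most $C\sqrt M\rho_j$. So Assumption 2 holds with a strict margin when $c_1$ is small.

On $B_j$ we have $0\le h^j\le D_j$. Also $\langle\nabla\chi_i,e\rangle\le0$ for every $i$, since $x^*$ is within distance $r_i/4$ of $z_i$. The last two terms of (13) thus have nonnegative inner product with $e$. For a maximizing index $k$,

$$\langle\nabla h_k^j,e\rangle=h^j(x)-h_k^j(x^*)\ge-|h_k^j(x^*)|.$$

The vector $\bar\zeta^j-\zeta_k^j$ is independent of all the $\Delta_i$. Given these, when $\|x^*-z_j\|\le3\rho_j$, the variable $h_k^j(x^*)$ is centred Gaussian with variance at most $CM\rho_j^4/d$. Since $M\le2c_1d/\ell$, a union bound gives

$$|h_k^j(x^*)|\le\tfrac1{10}(\rho_j/40)^2\quad\text{for all }j,k,$$

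outside a further event of probability $0.01$. By (8), $\langle\nabla f(x),e\rangle\ge1.2\|e\|^2$.

The gradients (13) are supported in a compact set at positive distance from $x^*$. The gradient of a smoothed maximum is a convex combination of the gradients of pieces within $2\eta$ of the maximum. The strict margins therefore persist when $\eta$ and the $C^1(B_0)$ norms of the $W_k^j$ are small. So the smoothed problem is admissible, and $\mathcal E$ holds, with probability at least $9/10$.

**Duration of a level.** We count the $W_k^j$ among the data of level $j$. At that level, the only unknown term is

$$\chi_j\max_kg_k,\qquad g_k(x)=-\langle\zeta_k^j,x-z_j\rangle+W_k^j(x).$$

Each $g_k$ is linear in the standard Gaussian vector $A_k$ formed by the normalized coordinates of $\zeta_k^j$ and coefficients of $W_k^j$. Reveal the maximizing index $I$, the value $g_I(x)$ and the derivative $\langle v,\nabla g_I(x)\rangle$. These determine the answer.

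At a new point, the polynomial used above shows that each $g_k(x)$ has a density. At an old point, only the derivative can be new. Lemma 7 therefore applies. By Doob's inequality, for $n_0=\lfloor cMd/\log(2M)\rfloor$,

$$\mathbb P\Big(\max_{t\le n_0}\|S_t\|>\sqrt{Md}/10\Big)\le\frac1{20}.$$

We have $\|\Delta_j\|\ge\rho_j/2$ outside an event of probability $\exp(-cd)$. In that case, a query $x\in B_{j+1}$ satisfies $\langle u,\Delta_j\rangle\ge0.3\rho_j$, where $u=(x-z_j)/\|x-z_j\|$.

While $\|S_t\|\le\sqrt{Md}/10$, the posterior mean of $\langle u,\Delta_j\rangle$ is at most $0.1\rho_j$. By (12) and the posterior independence of the $A_k$, this variable reaches $0.3\rho_j$ with probability at most $\exp(-d/50)$. The level is thus short with probability at most

$$\tfrac1{20}+\exp(-cd)+n_0\exp(-d/50)\le\tfrac1{10}.$$

Finally, (9) gives $\mathcal C_0\ge c\,d\kappa^2\log(R/\varepsilon)/\log\kappa$. Together with (11), this proves Theorem 4. ∎
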